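# Node-level approximation of non-cycling centralities for temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study centralities of loopless temporal networks with nonnegative weights, in which walks are constrained by a rule on their last $k$ steps. The main example removes all cycles of length at most $k$, and its known matrix formulation has dimension up to $n^k$ on $n$ nodes. We show that $k^k2^{O(k)}\varepsilon^{-2}\log n$ copies of each node suffice, if a factor $e^{\pm\varepsilon}$ per step is tolerated in the weight of each allowed walk. Forbidden walks are removed exactly, and one construction serves all networks and all walk lengths. The number of copies is optimal up to a factor $2^{O(k)}\log(1/\varepsilon)$ when $n^{-1/2}\le\varepsilon\le 1/(10k)$. Among finite-memory rules that depend only on which visited nodes coincide, we determine exactly those that admit logarithmically many copies; all others need a power of $n$. For a fixed rule of the first kind and a fixed accuracy, we obtain a randomized nearly linear time algorithm, provided the centralities stay polynomially bounded when the attenuation parameter grows by a fixed factor. For $k\ge3$, high-precision computation of non-cycling Katz centrality instead needs time $n^{k-o(1)}$ under the randomized strong exponential time hypothesis.

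**Key words.** temporal network, $f$-centrality, non-cycling walk, color coding, expander graph

## 1. Introduction

Many networks record interactions that change over time, and are described by a sequence of graphs on a common set of nodes. A standard way to rank these nodes is to sum over the time-respecting walks that leave them. Katz centrality [19] gives a walk of length $\ell$ the weight $t^\ell$, and an $f$-centrality gives it the weight $c_\ell t^\ell$. Temporal Katz centrality is particularly cheap, because it is obtained from a product of resolvents, one for each time frame [15].

A walk that keeps returning to recently visited nodes says little about the reach of its starting point. Discarding immediate returns reduces localization around hubs [20] and leads to nonbacktracking Katz centrality [14]. For temporal networks this measure was first computed with matrices indexed by edges [7, 8]. Noferini, Vrontos and Wood [21] then found a formula indexed by nodes and time frames, which makes dense networks tractable.

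Backtracking is only the shortest kind of return, and dense networks also abound in triangles and squares. Arrigo, Higham and Noferini [5] showed how to remove all cycles of length at most $k$ from the walks on a static network. Their matrix is indexed by the paths on $k$ nodes, so its dimension can be of order $n^k$. This raises the question of how far the passage to the node level in [21] can be taken. Which constraints on walks can be imposed at about the cost of ordinary Katz centrality?

We answer this question for all finite-memory rules that depend only on which visited nodes coincide. We replace each node by $D$ copies, and ask that ordinary walks in the enlarged network reproduce the weight of every constrained walk of length $\ell$ within a factor $e^{\pm\varepsilon\ell}$. For centralities, this amounts to a relative perturbation of about $\varepsilon$ in $t$. Our results are the following.

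1. Call a rule *hereditary* if making repeated nodes distinct never turns an allowed walk into a forbidden one. Every hereditary rule admits $D=O(\varepsilon^{-2}\log n)$ (Theorem 3.6). Every other rule needs $D\ge n^{\Omega(1)}$ (Theorem 4.1).
2. To remove all cycles of length at most $k$, it suffices to take $D=k^k2^{O(k)}\varepsilon^{-2}\log n$. This is optimal up to a factor $2^{O(k)}\log(1/\varepsilon)$ for $n^{-1/2}\le\varepsilon\le1/(10k)$ (Theorem 4.2).
3. The formulae of [15, 21] for unconstrained walks therefore approximate every hereditary centrality (Theorem 3.7). If the centralities are polynomially bounded at a fixed larger multiple of $t$, any fixed relative accuracy is reached in nearly linear time (Corollary 3.8).
4. For non-cycling Katz centrality with $k\ge3$, suppose that the running time must be polynomial in the number of frames and of correct digits. Then the optimal exponent of $n$ is $k$, under the randomized strong exponential time hypothesis (Theorem 4.3).

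Our construction starts from color coding [4], which has long been used to count short paths approximately [3, 9]. See [22] for the best bounds known to us, [11] for temporal paths, and [12] for the hardness of exact counting. Ben-Basat, Gabizon and Zehavi [10] expressed such methods as automata that do not depend on the graph, a viewpoint we adopt. In these algorithms the cost is exponential in the length of the whole path, whereas a centrality involves walks of every length. Closest to our setting, Fluschnik, Kellerhals and Renken [13] decide in time $k^{O(k)}n^{O(1)}$ whether two nodes are joined by a walk that repeats no node color within $k$ steps. They also show that this dependence on $k$ is conditionally optimal. Their representative families preserve the existence of walks, but not their total weight.

We add two ingredients. The first is a color test whose expectation is unaffected by the distant repetitions that the rule permits. The second is a sampling lemma, which lets a small pool of colorings be reused forever. Recycling randomness along an expander walk is a classical idea [1, 17], but the usual estimates require a degree that grows with $1/\varepsilon$. Our degree is independent of $\varepsilon$, and this yields the exponent $2$. The constants in our bounds are large, and we make no claim about practical performance.

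Section 2 fixes notation. Section 3 contains the construction and its consequences, and Section 4 the lower bounds. The proof of the sampling lemma does not involve networks and is deferred to Appendix A.

## 2. Background

### 2.1. Temporal networks and constrained walks

Throughout, $V=[n]$ with $n\ge2$, logarithms are natural, and $\mathbf 1$ is a vector of ones.

**Definition 2.1 (Temporal network).** A temporal network is a sequence $A_{[1]},\dots,A_{[N]}$ of nonnegative $n\times n$ matrices with zero diagonal. We write $m$ for their total number of nonzero entries. A *word* of length $|x|=\ell$ is a sequence $x=x_0\cdots x_\ell$ of nodes in which adjacent entries differ. Its weight is
$$w(x)=\sum_{1\le\tau_1\le\dots\le\tau_\ell\le N}\ \prod_{i=1}^{\ell}(A_{[\tau_i]})_{x_{i-1}x_i},$$
with $w(x)=1$ if $\ell=0$.

Thus $w(x)$ is the total weight of the time-respecting walks with node sequence $x$. Static networks are the case $N=1$.

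The *pattern* of a sequence is the partition of its positions according to equality of entries. A sequence $x'$ *refines* a sequence $x$ of the same length if $x'_i=x'_j$ implies $x_i=x_j$.

**Definition 2.2 (Rule).** A rule of memory $k\ge2$ is a nonnegative function $\phi$ of the pattern of a $(k+1)$-tuple. It equals $1$ if all entries are distinct, and $0$ if two adjacent entries coincide. Given a finite sequence $x$, extend it in both directions by pairwise distinct new symbols, and put
$$\Phi(x)=\prod_{i\in\mathbb Z}\phi(x_i,\dots,x_{i+k}).$$
The sequence is *allowed* if $\Phi(x)>0$. The rule is *hereditary* if every refinement of an allowed sequence is allowed.

**Example 2.3.** For the *non-$k$-cycling rule*, $\Phi(x)=1$ if $x_i\ne x_j$ whenever $0<|i-j|\le k$, and $\Phi(x)=0$ otherwise. The case $k=2$ gives nonbacktracking walks. More generally, each return after $j$ steps, $2\le j\le k$, may be charged a factor $\theta_j\ge0$; this includes the backtrack-downweighted walks of [6]. One may also forbid using an edge twice within $k$ steps. All these rules are hereditary. The rule of memory $4$ that forbids squares $abcda$ but permits backtracking is not hereditary, since $abcda$ refines $ababa$.

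**Definition 2.4 (Constrained $f$-centrality).** Let $f(z)=\sum_\ell c_\ell z^\ell$ have nonnegative coefficients, and let $t>0$. The centrality of node $v$ is
$$\chi_v(t)=\sum_{x:\,x_0=v}c_{|x|}\,t^{|x|}\,w(x)\,\Phi(x)\in[0,\infty].\tag{2.1}$$
Katz centrality is the case $c_\ell\equiv1$. The *growth rate* of the allowed walks is
$$\rho_\phi=\limsup_{\ell\to\infty}\Big(\sum_{|x|=\ell}w(x)\Phi(x)\Big)^{1/\ell}.$$

### 2.2. Three known results

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $J=\mathbf 1\mathbf 1^T/H$ for the $H\times H$ averaging matrix.

**Lemma 2.5 (Hoeffding [16]).** If $Y$ has mean zero and takes values in an interval of length $b$, then $\mathbb E e^{\theta Y}\le e^{\theta^2b^2/8}$ for all real $\theta$.

**Theorem 2.6 (Margulis, Gabber–Galil; see [17, Section 8]).** For every perfect square $H$ there is an explicit $8$-regular multigraph on $H$ nodes whose transition matrix $Q_0$ satisfies $\|Q_0-J\|\le5\sqrt2/8$.

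Taking powers gives, for $0<\lambda\le1/2$, a doubly stochastic matrix $Q$ with $\|Q-J\|\le\lambda$ and at most $\lambda^{-O(1)}$ nonzero entries per row.

**Theorem 2.7 (Alon [2]).** There is an absolute constant $c>0$ with the following property. Let $1/(2\sqrt n)\le\eta<1/4$. Every real $n\times n$ matrix with unit diagonal and off-diagonal entries of modulus at most $\eta$ has rank at least $c\log n/(\eta^2\log(1/\eta))$.

## 3. Node-level computation of hereditary centralities

### 3.1. Lifts

**Definition 3.1 (Lift).** A lift of size $D$ consists of vectors $a_v,b_v\in\mathbb R^D$ and matrices $M_{uv}\in\mathbb R^{D\times D}$, for $u,v\in V$. It assigns to a word the value
$$\widetilde\Phi(x)=a_{x_0}^TM_{x_0x_1}\cdots M_{x_{\ell-1}x_\ell}b_{x_\ell}.$$
It is *$\varepsilon$-accurate* for $\phi$ if every word satisfies
$$e^{-\varepsilon|x|}\Phi(x)\le\widetilde\Phi(x)\le e^{\varepsilon|x|}\Phi(x).\tag{3.1}$$

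A lift does not depend on the edges, weights or number of frames of a network. By (3.1), it gives forbidden words the value zero exactly.

To construct lifts, we cut words into blocks. Let $\Sigma$ consist of $V$ and $3k$ padding symbols, arranged in a left list of $k$ symbols and a right list of $2k$ symbols. Prepend the left list to $x$. Then append an initial segment of the right list, with between $k$ and $2k-1$ symbols, so that the total number of symbols is a multiple of $k$. The result splits into blocks $y^0,\dots,y^r\in\Sigma^k$, where
$$r=\lceil(|x|+1)/k\rceil+1.$$
The first and last blocks contain only padding. Put $p_j=y^{j-1}y^j\in\Sigma^{2k}$ for $1\le j\le r$.

Let $\mathcal P$ be the set of allowed elements of $\Sigma^{2k}$. For $p=u_1\cdots u_{2k}\in\mathcal P$ define
$$\Gamma(p)=\prod_{i=1}^k\phi(u_i,\dots,u_{i+k})>0,$$
and put $\Gamma(p)=0$ for $p\notin\mathcal P$.

**Lemma 3.2.** If $\phi$ is hereditary, then $\Phi(x)=\prod_{j=1}^r\Gamma(p_j)$.

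*Proof.* A window of $k+1$ symbols that meets $x$ starts in exactly one block $y^{j-1}$ with $1\le j\le r$, and it lies in $p_j$. If $\phi$ vanishes on such a window, both sides are zero. Otherwise $x$ is allowed. Replacing every symbol outside $p_j$ by a new one refines the padded word, so $p_j$ is allowed too. Both sides are then the same product over windows. ∎

### 3.2. Unbiased color tests

A *coloring* is a map $h:\Sigma\to[q]$, applied to sequences entry by entry. We call $\psi:[q]^{2k}\to[0,\infty)$ a *test with bound $K\ge1$* if the following hold.

- **(T1)** For every $p\in\mathcal P$, a uniformly random coloring satisfies $\mathbb E\,\psi(h(p))=\Gamma(p)$, and every coloring satisfies $\psi(h(p))\le K\Gamma(p)$.
- **(T2)** If a word $x$ is not allowed, there is a $j$ such that $\psi(h(p_j))=0$ for every coloring $h$.

Applying the rule to the colors would create a bias that depends on the pattern of $p$. The next proposition removes this bias without introducing negative weights.

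**Proposition 3.3.** Every hereditary rule has a test in which $q$ and $K$ depend only on the rule.

*Proof.* Let $\mathcal U$ be the finite set of allowed patterns of $2k$-tuples. We regard $\Gamma$ as a positive vector indexed by $\mathcal U$. For $\pi,\sigma\in\mathcal U$, let $T_q(\pi,\sigma)$ be the probability that $h(p)$ has pattern $\sigma$ when $p$ has pattern $\pi$. As $q\to\infty$, we have $T_q\to I$. Hence, for large $q$, the vector $\psi=T_q^{-1}\Gamma$ exists and is positive. Extend it by zero to the remaining patterns. Then (T1) holds with $K=\max\psi/\min_{\mathcal U}\Gamma$.

If $x$ is not allowed, Lemma 3.2 gives a $p_j$ that is not allowed. Since $p_j$ refines $h(p_j)$, heredity shows that $h(p_j)$ is never allowed. This proves (T2). ∎

For the non-cycling rule there is an explicit test with few colors.

**Proposition 3.4.** Let $q=2k$ and $\zeta=(2k)^kk!/(2k)!$. For $\alpha,\beta\in[q]^k$, put $\psi(\alpha\beta)=0$ if $\alpha$ has a repeated entry. Otherwise put
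$$\psi(\alpha\beta)=\zeta\prod_{i=1}^k\omega_i(\alpha,\beta_i),\qquad
\omega_i(\alpha,\beta_i)=\begin{cases}0,&\beta_i\in\{\alpha_i,\dots,\alpha_k\},\\ 1,&\beta_i\in\{\alpha_1,\dots,\alpha_{i-1}\},\\ (2k-i+1)/k,&\text{otherwise.}\end{cases}$$
Then $\psi$ is a test with bound $4^k$ for the non-$k$-cycling rule.

*Proof.* Here $\Gamma=1$ on $\mathcal P$. Since $\zeta\le2^k$ and $\omega_i\le2$, we have $\psi\le4^k$.

Let $p=yz\in\mathcal P$. Each of $y$ and $z$ has distinct entries, and $z_i\notin\{y_i,\dots,y_k\}$. The colors $\alpha=h(y)$ are distinct with probability $1/\zeta$; condition on such an $\alpha$. If $z_i\in\{y_1,\dots,y_{i-1}\}$, the $i$th factor equals $1$. The remaining $z_i$ receive independent uniform colors, and each corresponding factor has mean
$$\frac1{2k}\Big((i-1)+k\cdot\frac{2k-i+1}{k}\Big)=1.$$
This proves (T1).

A forbidden word has two equal nodes at distance at most $k$. The earlier one lies in a block $y=y^{j-1}$ with $j\le r$. If the later one also lies in $y$, then $h(y)$ has a repeated entry. Otherwise it is an entry $z_i$ of $z=y^j$ that belongs to $\{y_i,\dots,y_k\}$, so the $i$th factor vanishes. This proves (T2). ∎

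### 3.3. Construction of the lift

Testing each $p_j$ with an independent coloring would give exactly $\Phi(x)$ in expectation. However, a lift must remember which colorings are in use, so it can afford only a few. We draw them from a small pool by means of a sparse Markov chain. The following lemma is proved in Appendix A.

**Lemma 3.5 (Sampling lemma).** Let $\mathcal P$ be a nonempty finite set, let $K\ge1$, and let $0<\varepsilon\le1$. Let $\xi_1,\dots,\xi_H$ be independent random functions $\mathcal P\to[0,K]$ with $\mathbb E\,\xi_s(p)=1$ for all $s,p$, where
$$H\ge2^{14}K^2\varepsilon^{-2}\log(2|\mathcal P|).$$
Let $Q$ be an $H\times H$ doubly stochastic matrix with $\|Q-J\|\le1/(512K^2)$. Put $P=\Pi Q$, where $\Pi$ is an independent, uniformly random permutation matrix. Then, with probability at least $3/4$, the quantity
$$Z(p_1,\dots,p_r)=\frac1H\sum_{s_1,\dots,s_r}\ \prod_{j=1}^r\xi_{s_j}(p_j)\prod_{j=1}^{r-1}P_{s_js_{j+1}}$$
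lies in $[e^{-\varepsilon r},e^{\varepsilon r}]$ simultaneously for all $r\ge1$ and all $p_1,\dots,p_r\in\mathcal P$.

We can now prove our main result.

**Theorem 3.6 (Logarithmic lifts).** For every hereditary rule $\phi$ there is a constant $C_\phi$ with the following property. For all $n\ge2$ and $0<\varepsilon\le1$, there is a nonnegative $\varepsilon$-accurate lift of size
$$D\le C_\phi\,\varepsilon^{-2}\log n.$$
Its matrices $M_{uv}=M_v$ depend only on $v$, and each has at most $C_\phi\varepsilon^{-2}\log n$ nonzero entries. A randomized algorithm constructs such a lift in $O(C_\phi n\varepsilon^{-2}\log n)$ operations, with success probability at least $3/4$. For the non-$k$-cycling rule one can take
$$C_\phi=k^k2^{O(k)}.$$

*Proof.* Take a test $\psi$ with bound $K$. Let $H$ be the least perfect square permitted by Lemma 3.5 with $\varepsilon/4$ in place of $\varepsilon$. Since $|\mathcal P|\le(n+3k)^{2k}$, we have $H=O(k^2K^2\varepsilon^{-2}\log n)$. Theorem 2.6 supplies $Q$ with at most $\Delta=(2K)^{O(1)}$ nonzero entries per row, and the same bound holds for $P=\Pi Q$. Choose independent uniform colorings $h_1,\dots,h_H$ and put $\xi_s(p)=\psi(h_s(p))/\Gamma(p)$. By (T1) the lemma applies, and we assume that its conclusion holds.

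*The states.* We define a weighted automaton that reads the padded word, starting after $y^0$. Suppose that the last complete block was $y$, and that $z_1\cdots z_i$ has been read since, where $0\le i<k$. The state records
$$i,\qquad\text{a pair }(s,s')\text{ with }P_{ss'}>0,\qquad h_s(y),\qquad h_s(z_1\cdots z_i),\qquad h_{s'}(z_1\cdots z_i).$$
Reading a symbol $v$ appends $h_s(v)$ and $h_{s'}(v)$ to the last two lists. If the block is still incomplete, the counter increases and the transition has weight $1$. If $v$ completes a block $z$, then for each $s''$ with $P_{s's''}>0$ there is a transition of weight
$$\psi(h_s(yz))\,P_{s's''}$$
to the state with counter $0$, pair $(s',s'')$ and first list $h_{s'}(z)$.

Let $M_v$ be the matrix of the transitions on $v$. It has at most $\Delta$ nonzero entries per row, and the number of states is at most $kH\Delta q^{3k}$.

The initial vector $a$ puts weight $P_{ss'}/H$ on the state with counter $0$, pair $(s,s')$ and first list $h_s(y^0)$. The entry of the final vector $b$ at a state is the total weight of reading the right padding from that state. This is well defined, because the counter determines the length of that padding.

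*Accuracy.* Put $G(x)=a^TM_{x_0}\cdots M_{x_\ell}b$. Since the rows of $P$ sum to $1$, the two final unused coloring indices sum out, and
$$G(x)=\frac1H\sum_{s_1,\dots,s_r}\ \prod_{j=1}^r\psi(h_{s_j}(p_j))\prod_{j=1}^{r-1}P_{s_js_{j+1}}.$$
If $x$ is forbidden, this is zero by (T2). If $x$ is allowed, Lemma 3.2 gives $G(x)=\Phi(x)Z(p_1,\dots,p_r)$, which is within a factor $e^{\pm\varepsilon r/4}$ of $\Phi(x)$.

Define the lift by $a_v^T=a^TM_v/G(v)$, $M_{uv}=M_v$ and $b_v=b$. Then $\widetilde\Phi(x)=G(x)/G(x_0)$, which is exact for $\ell=0$. A single node has $r=2$, and a word with $\ell\ge1$ has $r\le\ell+1$. The error in the exponent is therefore at most $\varepsilon(\ell+3)/4\le\varepsilon\ell$. This proves (3.1).

Forming the matrices, and then $b$ and the vectors $a_v$, takes $k^{O(1)}nD\Delta$ operations. All the stated bounds follow for a suitable $C_\phi$.

*The non-cycling rule.* Use Proposition 3.4, so that $K$ and $\Delta$ are $2^{O(k)}$. Charge the factors of $\psi$ as the symbols arrive. The symbol $z_{i+1}$ contributes $\omega_{i+1}(h_s(y),h_s(z_{i+1}))$. The first symbol of a block also contributes $\zeta$, or $0$ if $h_s(y)$ has a repeated entry.

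Besides $i$ and $(s,s')$, the state now needs only the *set* of colors in $h_s(y)$ and the two lists $h_s(y_{i+1}\cdots y_k)$ and $h_{s'}(z_1\cdots z_i)$. These lists have $k$ entries in total. Hence
$$D\le kH\Delta\,4^k(2k)^k=k^k2^{O(k)}\varepsilon^{-2}\log n,$$
and $k^{O(1)}D\Delta$ satisfies a bound of the same form. ∎

### 3.4. Formulae for the centralities

Fix a nonnegative $\varepsilon$-accurate lift and a temporal network. Let $\widehat A_{[\tau]}$ be the $nD\times nD$ matrix whose $(u,v)$ block is $(A_{[\tau]})_{uv}M_{uv}$. Let $S$ be the $n\times nD$ block diagonal matrix with blocks $a_v^T$, and let $\mathbf b$ stack the vectors $b_v$. Expanding the block products gives
$$\sum_{x_0=v,\ |x|=\ell}w(x)\widetilde\Phi(x)=\Big(S\sum_{\tau_1\le\dots\le\tau_\ell}\widehat A_{[\tau_1]}\cdots\widehat A_{[\tau_\ell]}\,\mathbf b\Big)_v.\tag{3.2}$$

We *prune* each frame by deleting the edges that occur in no walk contributing positively to (3.2), for any $v$ and $\ell$. This leaves (3.2) unchanged. Following [21], let $\widehat{\mathcal A}$ be the block upper triangular matrix whose $(\sigma,\tau)$ block is $\widehat A_{[\tau]}$ for $\sigma\le\tau$.

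**Theorem 3.7 (Centralities via the lift).** After pruning, the spectral radius satisfies
$$e^{-\varepsilon}\rho_\phi\le\rho(\widehat{\mathcal A})\le e^{\varepsilon}\rho_\phi.$$
Suppose that $e^\varepsilon t\rho_\phi$ is less than the radius of convergence of $f$. Then the vector
$$\widetilde\chi(t)=(\mathbf e_1^T\otimes S)\,f(t\widehat{\mathcal A})\,(\mathbf 1\otimes\mathbf b)$$
satisfies, for every node $v$,
$$\chi_v(e^{-\varepsilon}t)\le\widetilde\chi_v(t)\le\chi_v(e^{\varepsilon}t).\tag{3.3}$$
For Katz centrality,
$$\widetilde\chi(t)=S\,(I-t\widehat A_{[1]})^{-1}\cdots(I-t\widehat A_{[N]})^{-1}\,\mathbf b.$$

*Proof.* The sum of matrix products in (3.2) is the sum of the first block row of $\widehat{\mathcal A}^{\,\ell}$. Let $\widetilde\rho$ be the growth rate defined with $\widetilde\Phi$ in place of $\Phi$. By (3.1) it is within a factor $e^{\pm\varepsilon}$ of $\rho_\phi$. By (3.2) it is at most $\rho(\widehat{\mathcal A})=\max_\tau\rho(\widehat A_{[\tau]})$.

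Conversely, suppose $\rho(\widehat A_{[\tau]})>0$. By Perron–Frobenius theory, some index $i$ satisfies
$$\limsup_{j\to\infty}\big((\widehat A_{[\tau]}^{\,j})_{ii}\big)^{1/j}=\rho(\widehat A_{[\tau]}).$$
This index has an outgoing edge in frame $\tau$, and that edge lies on a contributing walk. Inserting closed walks at $i$ in frame $\tau$, just before that edge, shows that $\widetilde\rho\ge\rho(\widehat A_{[\tau]})$. Thus $\widetilde\rho=\rho(\widehat{\mathcal A})$.

The series $f(t\widehat{\mathcal A})$ therefore converges. By (3.2), $\widetilde\chi_v(t)$ is the sum (2.1) with $\widetilde\Phi$ in place of $\Phi$, so (3.1) gives (3.3). The last formula follows by multiplying the Neumann series. ∎

**Corollary 3.8 (Nearly linear time).** Let $\phi$ be hereditary, let $c_0=1$, and let $0<\gamma,\delta\le1$. Suppose we are given $X$ such that $\chi_v(e^\gamma t)\le X$ for all $v$. Put $L=\lceil\gamma^{-1}\log(2X/\delta)\rceil$. Then, with probability at least $3/4$, all the $\chi_v(t)$ can be computed with relative error at most $\delta$ in
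$$O\big(C_\phi\,(m+n)\,L^3\delta^{-2}\log n\big)$$
arithmetic operations. The algorithm reads the nonempty frames once, from last to first. Besides the current frame, it stores $O(C_\phi nL^3\delta^{-2}\log n)$ numbers.

*Proof.* Use Theorem 3.6 with $\varepsilon=\delta/(2L)$; no pruning is needed. Start with $z^{(0)}=\mathbf b$ and $z^{(1)}=\dots=z^{(L)}=0$. For $\tau=N,\dots,1$, and within each frame for $j=0,\dots,L-1$, perform the update
$$z^{(j+1)}\leftarrow z^{(j+1)}+\widehat A_{[\tau]}z^{(j)}.\tag{3.4}$$
After frame $\tau$, the vector $z^{(j)}$ is the sum of $\widehat A_{[\tau_1]}\cdots\widehat A_{[\tau_j]}\mathbf b$ over $\tau\le\tau_1\le\dots\le\tau_j$. Return $\sum_{j\le L}c_jt^jSz^{(j)}$. Each update costs $O(C_\phi\varepsilon^{-2}\log n)$ operations per edge of the frame, which gives the stated bounds.

The words longer than $L$ contribute at most $e^{-\gamma L}X\le\delta/2$ to $\chi_v(t)\ge1$. Every other word is weighted correctly within a factor $e^{\pm\delta/2}$. The ratio of the output to $\chi_v(t)$ thus lies in $[e^{-\delta/2}(1-\delta/2),\,e^{\delta/2}]\subseteq[1-\delta,1+\delta]$. ∎

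## 4. Limits of node-level computation

### 4.1. Lower bounds on the size of a lift

The next two theorems hold for lifts with arbitrary real entries. The first is the converse of Theorem 3.6.

**Theorem 4.1 (Heredity is necessary).** If $\phi$ is not hereditary, there is an integer $\ell$, depending only on $\phi$, such that for all $n>\ell$ and all $\varepsilon\ge0$, every $\varepsilon$-accurate lift has size
$$D\ge(n-\ell)^{1/(\ell+1)}.$$

*Proof.* Some allowed sequence has a forbidden refinement. Pass from one to the other by splitting one class of the pattern at a time. At some stage, an allowed sequence $x$, of length $\ell$, becomes forbidden when one class is split into nonempty parts $I_1$ and $I_2$.

Fix distinct nodes for the other classes. At least $n-\ell$ nodes remain. For $u,v$ among them, let $x(u,v)$ carry $u$ on $I_1$ and $v$ on $I_2$. By (3.1), the matrix $\big(\widetilde\Phi(x(u,v))\big)_{u,v}$ is diagonal with positive diagonal entries. Its rank is therefore at least $n-\ell$.

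Now expand $\widetilde\Phi(x(u,v))$ as a sum over the $D^{\ell+1}$ sequences of matrix indices. No two positions in $I_1\cup I_2$ are adjacent, because $x$ is allowed. Hence each summand is a function of $u$ times a function of $v$, and the rank is at most $D^{\ell+1}$. ∎

In particular, removing squares while keeping backtracks requires polynomially many copies of each node. Removing both requires only logarithmically many.

**Theorem 4.2 (Near optimality).** There is an absolute constant $c>0$ such that, for $k\ge2$ and $n^{-1/2}\le\varepsilon\le1/(10k)$, every $\varepsilon$-accurate lift of the non-$k$-cycling rule has size
$$D\ge c\,\frac{(\max\{k-3,0\})!}{k^2}\cdot\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}.$$

*Proof.* Suppose first that $k\ge3$. Fix two nodes $o,o'$ and a set of $k-3$ further nodes. Let $\pi,\sigma$ be orderings of this set, and let $u,v$ range over the remaining $n'=n-k+1\ge n/2$ nodes. Consider the word
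$$x=\pi_1\cdots\pi_{k-3}\;u\;o\;v\;o'\;\sigma_1\cdots\sigma_{k-3}.$$
The positions of $\pi_i$ and $\sigma_j$ are at distance $k+1+j-i$. Thus $x$ is allowed if and only if $u\ne v$ and $\pi_i=\sigma_j$ always implies $j\ge i$. The latter condition holds exactly when $\pi=\sigma$.

Form the matrix of the values $\widetilde\Phi(x)$, with rows $(\pi,u)$ and columns $(\sigma,v)$. Splitting the matrix product at $o$ shows that its rank is at most $D$. It is block diagonal with $(k-3)!$ blocks. Each block $B$ has zero diagonal, and its other entries lie in $[e^{-2k\varepsilon},e^{2k\varepsilon}]$.

Consequently $\mathbf 1\mathbf 1^T-B$ has unit diagonal and off-diagonal entries of modulus at most $\eta=2.4k\varepsilon$. Since $1/(2\sqrt{n'})\le\eta<1/4$, Theorem 2.7 applies to it. Moreover $B\ne0$, so $\operatorname{rank}B\ge\frac12\operatorname{rank}(\mathbf 1\mathbf 1^T-B)$. Adding the ranks of the blocks proves the claim. For $k=2$, apply the same argument to the single block given by the words $uov$. ∎

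Since $(k-3)!/k^2\ge k^k2^{-O(k)}$, this matches Theorem 3.6 up to a factor $2^{O(k)}\log(1/\varepsilon)$.

### 4.2. The cost of high precision

The running time in Corollary 3.8 is polynomial in $1/\delta$. We now ask what it costs to make it polynomial in $\log(1/\delta)$, for algorithms of any kind. The randomized version of the strong exponential time hypothesis (SETH) [18] has the following consequence. For no $\eta>0$ can a bounded-error algorithm decide satisfiability of CNF formulae with $\nu$ variables and $d$ clauses in time $2^{(1-\eta)\nu}\operatorname{poly}(\nu,d)$.

**Theorem 4.3.** Fix $k\ge3$, and let $\chi$ be non-$k$-cycling Katz centrality. The input is a temporal network with $0$–$1$ matrices and powers of two $0<\delta\le t\le1$, with the promise that $\chi_v(2t)\le2$ for all $v$. The task is to compute all the $\chi_v(t)$ with relative error at most $\delta$.

1. This can be done in time $n^k\operatorname{poly}(N,\log n,\log(1/\delta))$.
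2. Under randomized SETH, it cannot be done in time $n^{k-\eta}\operatorname{poly}(N,\log(1/\delta))$ for any $\eta>0$.

*Proof.* For the first claim, it suffices to count exactly the allowed walks of length at most $\lceil\log_2(2/\delta)\rceil$. Run (3.4) with $z^{(0)}=\mathbf 1$ and with matrices indexed, as in [5], by the last $k$ symbols, using padding at the start of a walk. Multiplication by such a matrix sends $z$ to the vector with entries
$$\sum_{v\notin\{u_1,\dots,u_k\}}(A_{[\tau]})_{u_kv}\,z(u_2,\dots,u_k,v).$$
This takes $O(n^k)$ operations: first sum over $v\notin\{u_2,\dots,u_k\}$, and then subtract the term $v=u_1$. All the integers involved have $O(\log(2/\delta)\log(nN))$ bits.

For the second claim, we may assume $\eta\le1$. Take a formula with $\nu$ variables and $d$ clauses. As in [23], split the variables into $k$ nearly equal groups. Let $U_j$ be the set of assignments to group $j$, and put $U_{k+1}=U_1$ and $L=kd$.

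*Checking clauses with time frames.* We build a network on the disjoint union of the $U_j$, with $N=3L$ frames. For $i=(g-1)k+j$, where $g\in[d]$ and $j\in[k]$, the edges of *stage* $i$ go from $U_j$ to $U_{j+1}$. They are of three kinds.

- If $j>1$, all such edges are present in frame $3i-2$. We call them *fast*.
- The edges whose source satisfies clause $g$ are present in frame $3i$. We call them *witness* edges.
- If $j<k$, all such edges are present in frame $3i+2$. We call them *slow*.

Suppose that consecutive edges of a walk have stages $i$ and $i'$. Then $i'\equiv i+1\pmod k$, and the time order gives $i'\ge i-1$. Since $k\ge3$, it follows that $i'>i$. Hence walks have length at most $L$, and those of length $L$ use the stages $1,\dots,L$ in order. Between consecutive stages, the time order excludes only a slow edge followed by a fast one.

The $k$ stages of a clause cannot be crossed without a witness edge. Indeed, the first edge would be slow, so all of them would be slow, but the last stage has no slow edge. Conversely, one available witness edge suffices, with slow edges before it and fast edges after it.

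Call a word of length $L$ *periodic* if $x_i=x_{i-k}$ for all $i\ge k$. A periodic word of positive weight repeats one assignment to all the variables. We conclude that the formula is satisfiable if and only if some periodic word has positive weight.

*Isolating the periodic words.* We use polynomial interpolation, a standard device in counting reductions. Replace every node by $\mu$ copies, and every edge by all $\mu^2$ edges between the copies of its ends. Let $W(\mu)$ be the number of non-$k$-cycling walks of length $L$ in this network. Nodes fewer than $k$ steps apart lie over different sets $U_j$. Therefore
$$\frac{W(\mu)}{\mu^k}=\sum_{|x|=L}w(x)\prod_{i=k}^{L}\big(\mu-[x_i=x_{i-k}]\big),$$
where the sum is over words of the original network and brackets denote an indicator. The right side is a polynomial in $\mu$ of degree less than $L$. Up to sign, its value at $\mu=0$ is the total weight of the periodic words. Thus $W(1),\dots,W(L)$ decide satisfiability.

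*Recovering the counts.* Each of these networks has $n\le kL2^{\lceil\nu/k\rceil}$ nodes, and at most $(nN)^\ell$ walks of length $\ell$ leave a given node. Let $1/t$ be the least power of two exceeding $4(nN)^L$. Then $\chi_v(2t)\le2$. Moreover, $\chi_v(t)$ is an integer multiple of $t^L$, and its digits in base $1/t$ are the numbers of allowed walks of each length. Relative error $\delta=t^L/8$ therefore determines these numbers, and hence $W(\mu)$.

Both $N$ and $\log(1/\delta)$ are polynomial in $\nu$ and $d$, and each network is built in time $n^2\operatorname{poly}(\nu,d)$. The supposed algorithm, repeated to reduce its error probability, would thus decide satisfiability in time $2^{(1-\eta/k)\nu}\operatorname{poly}(\nu,d)$. ∎

## Appendix A. Sampling products of unbounded length

Here we prove Lemma 3.5. Write $\lambda=1/(512K^2)$ and $F_p=\operatorname{diag}(\xi_1(p),\dots,\xi_H(p))$, so that
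$$Z(p_1,\dots,p_r)=\tfrac1H\mathbf 1^TF_{p_1}PF_{p_2}\cdots PF_{p_r}\mathbf 1.$$
As usual for expander walks, we split $P=J+E$. Since $E=\Pi(Q-J)$, we have $\|E\|\le\lambda$ and $E\mathbf 1=0$.

### A.1. A renewal recurrence

For $\mathbf p=(p_1,\dots,p_j)\in\mathcal P^j$ define
$$d(\mathbf p)=\tfrac1H\mathbf 1^T(F_{p_1}E)\cdots(F_{p_{j-1}}E)(F_{p_j}-I)\mathbf 1.$$
We shall show that, with probability at least $3/4$,
$$|d(\mathbf p)|\le\varepsilon4^{-j}\qquad\text{for all }j\ge1\text{ and all }\mathbf p\in\mathcal P^j.\tag{A.1}$$

We first check that (A.1) implies the lemma. Fix $p_1,p_2,\dots$, and put $Z_0=1$ and $Z_r=Z(p_1,\dots,p_r)$. Expand every $P$ as $J+E$, and group the terms by the position of the last $J$, if any. Using $E\mathbf 1=0$, we obtain
$$Z_r=Z_{r-1}+\sum_{j=1}^rZ_{r-j}\,d(p_{r-j+1},\dots,p_r).$$
Suppose that $|Z_i/Z_{i-1}-1|\le\varepsilon/2$ for all $1\le i<r$. Then $Z_{r-j}\le2^{j-1}Z_{r-1}$, and (A.1) gives
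$$|Z_r/Z_{r-1}-1|\le\varepsilon\sum_{j\ge1}2^{j-1}4^{-j}=\varepsilon/2.$$
By induction, every ratio lies in $[1-\varepsilon/2,1+\varepsilon/2]\subseteq[e^{-\varepsilon},e^\varepsilon]$, as required.

### A.2. Decoupling the last factor

All the factors in $d(\mathbf p)$ depend on the same samples. We separate the last factor by random selectors, as in the usual proof of decoupling for quadratic forms [24, Section 6.1]. Let $\Lambda$ be an independent diagonal matrix whose diagonal entries are independent and uniform on $\{0,2\}$. Put
$$g^T=\mathbf 1^T(\Lambda F_{p_1}E)\cdots(\Lambda F_{p_{j-1}}E),\qquad
d_\Lambda=\tfrac1Hg^T(2I-\Lambda)(F_{p_j}-I)\mathbf 1,\qquad \bar d(\mathbf p)=\mathbb E_\Lambda d_\Lambda.$$
With $\kappa=2K\lambda\le1/8$, we have $\|g\|\le\sqrt H\,\kappa^{j-1}$.

Condition on $\Pi$, on $\Lambda$, and on the $\xi_s$ with $\Lambda_{ss}=2$. Then $g$ is fixed, and
$$d_\Lambda=\frac2H\sum_{s:\,\Lambda_{ss}=0}g_s\big(\xi_s(p_j)-1\big)$$
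is a sum of independent centered variables. Lemma 2.5 and Jensen's inequality give
$$\mathbb E\,e^{\theta\bar d(\mathbf p)}\le\mathbb E\,e^{\theta d_\Lambda}\le\exp\Big(\frac{\theta^2K^2\kappa^{2(j-1)}}{2H}\Big).$$
By the exponential Markov inequality and the assumption on $H$,
$$\Pr\Big(|\bar d(\mathbf p)|>\tfrac\varepsilon24^{-j}\Big)\le2\exp\Big(-\frac{\varepsilon^2H\,4^{j-1}}{128K^2}\Big)\le2\,(2|\mathcal P|)^{-128j}.$$
Summing over the $|\mathcal P|^j$ sequences and then over $j$, we find that, with probability at least $7/8$,
$$|\bar d(\mathbf p)|\le\tfrac\varepsilon24^{-j}\qquad\text{for all }j\text{ and }\mathbf p\in\mathcal P^j.\tag{A.2}$$

### A.3. Repeated indices

It remains to compare $d$ with $\bar d$. Written out,
$$d(\mathbf p)=\frac1H\sum_{s_1,\dots,s_j}\big(\xi_{s_j}(p_j)-1\big)\prod_{i<j}\xi_{s_i}(p_i)E_{s_is_{i+1}}.$$
In $\bar d(\mathbf p)$, each summand is multiplied by $\mathbb E\big[(2-\Lambda_{s_js_j})\prod_{i<j}\Lambda_{s_is_i}\big]$. This number lies in $[0,2^j]$, and it equals $1$ if $s_1,\dots,s_j$ are distinct.

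Consider the Markov chain with transition matrix $R=(P+J)/2$ and uniform initial state. Let $\pi_j$ be the probability, for fixed $\Pi$, that its first $j$ states are not all distinct. Since $|E|\le2R$ entrywise,
$$|d(\mathbf p)-\bar d(\mathbf p)|\le2^jK^j2^{j-1}\pi_j=2K(4K)^{j-1}\pi_j.$$
On the other hand, the spectral norm bounds give $|d(\mathbf p)|+|\bar d(\mathbf p)|\le3K\kappa^{j-1}$. Multiplying the two estimates and using $4K\kappa=1/64$, we obtain
$$|d(\mathbf p)-\bar d(\mathbf p)|^2\le6K^2\,64^{1-j}\,\pi_j.\tag{A.3}$$

We claim that $\mathbb E_\Pi\,\pi_j\le j^2/H$. Since $R=\Pi(Q+J)/2$, each step of the chain first applies the permutation and then the doubly stochastic matrix $(Q+J)/2$. Reveal the values of the permutation only as the chain needs them. If $s_1,\dots,s_i$ are distinct, the image of $s_i$ is uniform among the $H-i+1$ unused images. The columns of $(Q+J)/2$ sum to $1$, so the conditional probability that $s_{i+1}\in\{s_1,\dots,s_i\}$ is at most $i/(H-i+1)$. Summing over $i<j$ proves the claim for $j\le H/2$. For larger $j$ it holds because $j^2/H\ge1$.

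Since $\sum_{j\ge1}j^24^{1-j}<3$, Markov's inequality shows that $\sum_j4^{1-j}\pi_j\le24/H$ with probability at least $7/8$. On this event, (A.3) gives, for all $j$ and $\mathbf p$,
$$|d(\mathbf p)-\bar d(\mathbf p)|\le\frac{12K}{\sqrt H}\,4^{1-j}\le\tfrac\varepsilon24^{-j},$$
because $H\ge96^2K^2\varepsilon^{-2}$. Together with (A.2), this establishes (A.1) with probability at least $3/4$, and completes the proof of Lemma 3.5. ∎
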